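# Ballistic Healing of the Chessboard in a Lattice of Pulse-Coupled Oscillators with Convex or Concave Driving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the chessboard pattern of a lattice of pulse-coupled oscillators recovers from a small perturbation, and how far a single oscillator can shift it. We assume a decreasing phase response curve and a driving rate that is convex or concave, but not linear. In every dimension, the worst-case recovery occurs abruptly at an explicit time proportional to the side of the lattice. It then proceeds at an exponential rate bounded below independently of the size. In the convex case, a small delay of one oscillator delays the whole infinite lattice by a finite fraction of that amount, while a small advance leaves no trace. The concave case is the reverse. We compute the fraction exactly in one dimension, and for linear response curves in all dimensions.

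## 1. Introduction

Oscillators that interact through brief pulses are a standard description of pacemaker cells and neurons [1,2]. With short-range coupling they can settle into spatial patterns instead of synchronizing. The simplest pattern is the chessboard, in which the two sublattices fire alternately. Díaz-Guilera, Arenas, Corral and Pérez [3] found it to be linearly stable when the phase response curve (PRC) is decreasing. Their argument follows the extreme oscillators of each color and treats the arrival times of the pulses as unknown parameters, so the size of the lattice does not enter. The time needed to reach a pattern was mentioned as an open matter in later work on unidirectional rings [4].

The arrival times matter because the effect of a pulse depends on its rank among the pulses received. Timme and Wolf [5] showed this for the synchronous state of networks with delay. They obtained one stability matrix for each ordering and proved asymptotic stability on finite strongly connected networks. The calculations of the speed of convergence that we know of [6,7] concern the leaky integrate-and-fire model, where all these matrices coincide. Likewise, the usual theory of the collective phase response [8] is linear in the perturbation.

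A related nonlinearity has been studied in the equation $u_t=\nabla^2u+c|\nabla u|$. The gradient term is known to change the large-time behavior in the whole space [9], and the decay rate on an interval with Dirichlet conditions [10]. Those results do not give rates uniform in the size of a periodic domain for arbitrary data in several dimensions, and they do not apply to the nonlinear lattice map considered here.

Our purpose is to find out what the order of arrival does to a large chessboard. In the leaky model a perturbation diffuses. A lattice of side $L$ then needs a time of order $L^2$ to recover, and one oscillator has an influence of order $L^{-d}$. We prove that both laws fail, for small perturbations, as soon as the driving rate is convex or concave without being linear. The time becomes proportional to $L$, and the influence becomes of order one for kicks of one sign.

Section 2 presents the model and the assumptions. Section 3 derives the map for the firing times. Section 4 proves the basic propagation estimate and obtains the healing time. Section 5 treats the response to a single oscillator, and Section 6 contains the conclusions.

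## 2. The model

Each site $x\in\mathbb Z^d$ carries a phase that grows at unit rate. On reaching 1 the phase is reset to 0, and each of the $2d$ neighbors undergoes the jump

$$\phi\to h(\phi)=\phi+\Delta(\phi),$$

where $\Delta$ is the PRC. Simultaneous pulses act one after another, as in [3]. A periodic lattice of even side $L$ corresponds to $L$-periodic configurations.

In the chessboard, the even and odd sites fire alternately at intervals $\phi^*$. The pulses take an oscillator through the phases $\phi_0=\phi^*$ and $\phi_k=h(\phi_{k-1})$, and the fixed point condition is $\phi^*=1-\phi_{2d}$. We assume throughout:

**(A)** The phases $\phi_0,\dots,\phi_{2d}$ lie in $(0,1)$. Near $\phi_0,\dots,\phi_{2d-1}$ the PRC is $C^1$, with $-1<\Delta'<0$.

Define

$$G_k=\prod_{j=k}^{2d-1}h'(\phi_j),\qquad w_0=G_0,\qquad w_k=G_k-G_{k-1}\quad(1\le k\le 2d), \tag{1}$$

with $G_{2d}=1$. The weights $w_k$ are positive and add up to 1. The weight $w_0$ is the constant $C$ of [3]. We write $w_*=\min_k w_k$. Our second assumption is:

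**(B)** The sequence $w_1,\dots,w_{2d}$ is monotone and not constant.

We call the nondecreasing case *convex* and the nonincreasing case *concave*. To see why, use a state variable $E$ in which pulses have a constant size $\varepsilon_0$, and let $\dot E=g(E)>0$ be the driving rate. Then $h'(\phi)=g(E)/g(E+\varepsilon_0)$. If $E^*$ is the state at phase $\phi^*$, it follows that

$$G_k=\frac{g(E^*+k\varepsilon_0)}{g(E^*+2d\varepsilon_0)}.$$

Thus (B) holds whenever $g$ is convex or concave, but not affine, on the interval crossed by the pulses. This is so for both excitatory and inhibitory coupling.

In one dimension (B) says only that $w_1\ne w_2$. A linear PRC of slope $q-1$, with $0<q<1$, belongs to the convex case in every dimension:

$$w_0=q^{2d},\qquad w_k=(1-q)\,q^{2d-k}. \tag{2}$$

## 3. The firing-time map

### 3.1 Perturbations of the chessboard

Let $\Lambda$ be the set of $z=(n,x)\in\mathbb Z\times\mathbb Z^d$ with $n+\sum_i x_i$ even. The points with a given $n$ form *layer* $n$. We write the firing times as $n\phi^*+u(n,x)$, so that $u$ is a lag and $n$ counts half cycles.

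The values of $u$ on layers $n-1$ and $n$ are the phase lags of all the oscillators at time $(n-\frac12)\phi^*$. Let $M_n$ be their supremum and $\Omega_n$ their supremum minus their infimum. The initial data occupy layers $-1$ and $0$.

The lattice $\Lambda$ is generated by the set $S$ of *steps*, namely $s_0=(2,0)$ and $(1,e)$ with $e=\pm e_i$. The *inputs* at $z$ are the numbers $U_s=u(z-s)$, $s\in S$.

Let $U_0=U_{s_0}$, and let $U_1\le\dots\le U_{2d}$ be the other inputs in increasing order. The phases just before the successive pulses are

$$\psi_1=\phi^*+U_1-U_0,\qquad \psi_{k+1}=h(\psi_k)+U_{k+1}-U_k .$$

The next lag is therefore

$$u(z)=F(U)=f(U_0,U_1,\dots,U_{2d}),\qquad f=U_{2d}+1-\phi^*-h(\psi_{2d}). \tag{3}$$

The function $f$ is $C^1$ near the diagonal, $f(0)=0$, and $f(U+c)=f(U)+c$. The chain rule gives $\partial_kf(0)=w_k$. To first order, then, $F$ equals

$$T(U)=\sum_{k=0}^{2d}w_kU_k .$$

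This is the analogue for the chessboard of the rank-dependent map of [5]. It is not linear, because the inputs are sorted. For a linear PRC, $F=T$ exactly.

### 3.2 Peskin's model

It is useful to begin with the leaky model $g(E)=\gamma(K-E)$, which (B) excludes. Here $e^{-\gamma h(\phi)}=e^{-\gamma\phi}-\varepsilon_0/K$. Hence $e^{\gamma(t-\phi)}$ is constant during the driving and jumps by $-(\varepsilon_0/K)e^{\gamma t}$ at each pulse. The variable $e^{\gamma u}$ therefore obeys a linear recursion, with weight $w_0$ for $s_0$ and $(1-w_0)/2d$ for each neighbor.

A Fourier mode with wave vector $k$ has multipliers $\mu$ given by

$$\mu^2=w_0+(1-w_0)\,\mu\, d^{-1}\sum_i\cos k_i .$$

The longest wave on a periodic lattice has $1-\mu$ of order $L^{-2}$.

Moreover, the sum of $e^{\gamma u}$ over layer $n$, plus $w_0$ times its sum over layer $n-1$, is conserved. A single lag $u(0,0)=\delta$ thus produces a final common lag $\Theta$ with

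$$e^{\gamma\Theta}-1=\frac{2\,(e^{\gamma\delta}-1)}{(1+w_0)L^d}.$$

### 3.3 Comparison of solutions

From now on we assume (A) and (B). The change $u\to-u$ gives a map of the form (3) with $w_1,\dots,w_{2d}$ in reverse order. It therefore suffices to treat the convex case, and all proofs are written for that case.

Let $\mathcal P$ be the set of probability vectors on $S$ that give weight $w_0$ to $s_0$, and weights $w_1,\dots,w_{2d}$ in any order to the other steps. By the rearrangement inequality,

$$T(U)=\max_{P\in\mathcal P}P\cdot U.$$

Write $\operatorname{osc}U=\max U-\min U$. On the convex set $\operatorname{osc}U\le\theta$ we have $\sum_k|\partial_kf-w_k|\le\eta$, where $\eta=\eta(\theta)\to0$ as $\theta\to0$. Sorting does not increase distances in the maximum norm, so $F-T$ is $\eta$-Lipschitz on this set. Consequently, if $U,V$ belong to it and $P$ is any maximizer for $U$,

$$F(V)-F(U)\ge P\cdot(V-U)-\eta\max_s|V_s-U_s|,\qquad |F(V)-T(V)|\le\eta\operatorname{osc}V. \tag{4}$$

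Fix $\delta_0>0$ such that $\eta(\delta_0)\le w_*/10$. For inputs with oscillation at most $\delta_0$, (4) gives

$$V\ge U\quad\Longrightarrow\quad F(V)-F(U)\ge \frac{w_*}{2}\max_s(V_s-U_s). \tag{5}$$

In particular $F$ is monotone, and $\min U\le F(U)\le\max U$.

A *solution* will always mean a solution of (3) with $\Omega_0\le\delta_0$. Its lags stay in their initial range, and $M_n$ and $\Omega_n$ are nonincreasing. We take $\delta_0$ so small that consecutive layers fire in disjoint time windows and no pulse takes a phase out of $(0,1)$. Then (3) describes the true dynamics for all times.

For $a\in\Lambda$ put $D_au(z)=u(z+a)-u(z)$.

**Lemma 1.** *For each $\sigma>0$ there is an $n_0$, the same for all solutions, such that $|D_su|\le\sigma\Omega_0$ on the layers $n\ge n_0$, for all $s\in S$.*

*Proof.* Let $X=\pm D_su$, and let $\mu_n\le\Omega_0$ be its supremum on layers $n-1,n$. The function $\mu_n-X$ is a difference of two solutions and is nonnegative on those layers. By (5) it stays nonnegative, so $\mu_n$ is nonincreasing. Also by (5), its value at any later point $z$ is at least $w_*/2$ times its value at $z-s$.

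Suppose $\mu_n\ge\sigma\Omega_0$, and fix an integer $J\ge2/\sigma$. For $z$ in any layer from $n+2J$ on, the sum $\sum_{j<J}X(z-js)$ telescopes and is at most $\Omega_0$. One of its terms is therefore at most $\mu_n/2$. It follows that

$$\mu_n-X(z)\ge(w_*/2)^J\mu_n/2.$$

So $\mu_n$ shrinks by a fixed factor every $2J+1$ layers, until it is below $\sigma\Omega_0$. ∎

In particular, after a fixed number of layers we may use (4) with $\eta$ as small as we wish.

## 4. Healing of the chessboard

Each $P\in\mathcal P$ defines a walk on $\Lambda$ with mean velocity $(1+w_0)^{-1}\sum_eP(1,e)\,e$. Let $W$ be the convex hull of these velocities. Pairing opposite directions shows that $W$ is the convex hull of the signed permutations of $(v_1,\dots,v_d)$, where

$$v_j=\frac{|w_{2d+1-j}-w_j|}{1+w_0}. \tag{6}$$

By (B), $v_1\ge\dots\ge v_d\ge0$ and $v_1>0$. On the square lattice with a strictly convex $g$, the set $W$ is an octagon.

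Let $\|\cdot\|$ be the norm with unit ball $W$, and put $H(p)=\max_{v\in W}p\cdot v$. The norm is nondecreasing in each $|x_i|$, and

$$\|e_i\|=\frac1{v_1},\qquad \|(1,\dots,1)\|=\frac d{v_1+\dots+v_d}.$$

Below, $B$ and $\lambda$ are positive constants that may change from line to line. They depend only on $d$, the PRC and a tolerance $\sigma\in(0,1)$. They never depend on $L$ or on the solution.

### 4.1 Propagation of delays

We first show that a delay present anywhere is passed on at every velocity inside $W$, with a loss that is exponentially small in the age of the perturbation.

**Theorem 1.** *Assume (A) and the convex case of (B). Every solution satisfies*

$$u(n+m,x+y)\ge u(n,x)-B\,\Omega_0e^{-\lambda n}\qquad\text{whenever }(m,y)\in\Lambda,\ \ \|y\|\le(1-\sigma)m. \tag{7}$$

We will apply the maximum principle to a combination of time and space differences. This idea comes from the differential Harnack inequality of Li and Yau [11].

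*Proof. Step 1: reduction to finitely many differences.* Choose a polytope $W'$ with rational vertices such that $(1-\sigma)W\subset W'\subset\operatorname{int}W$. By Gordan's lemma, the points $(m,y)\in\Lambda$ with $m\ge0$ and $y\in mW'$ form a finitely generated semigroup.

Let $A$ consist of a finite set of nonzero generators, together with the $2d$ vectors $(J,e)$, where $J>1/v_1$ is a fixed odd integer. Every $(m,y)\in A$ has $\|y\|<m$. It is enough to prove $D_au\ge-B\Omega_0e^{-\lambda n}$ on layer $n$ for $a\in A$, since (7) then follows by summing a geometric series.

For $a\in A$ and $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, define

$$Z=\alpha^2D_{s_0}u+2\alpha\beta D_au .$$

Let $-\zeta_n$ be the infimum of $Z$ over $a,\alpha,\beta$ and over layers $n-1,n$. Then $0\le\zeta_n\le2\Omega_0$.

Take any $\zeta>0$ with $\zeta\ge\zeta_n$, and set $Y=1+Z/\zeta$ and $\rho=1+D_{s_0}u/\zeta$. On layers $n-1,n$ the quadratic form

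$$Y=\alpha^2\rho+2\alpha\beta D_au/\zeta+\beta^2$$

is nonnegative for all $\alpha,\beta\ge0$. Hence on those layers

$$\rho\ge0,\qquad D_au\ge-\zeta\sqrt\rho\quad(a\in A), \tag{8}$$

and $Y$ is a sum of two nonnegative terms:

$$Y=(\alpha\sqrt\rho-\beta)^2+2\alpha\beta\,(\sqrt\rho+D_au/\zeta). \tag{9}$$

By (8), $D_au\ge-\sqrt{3\Omega_0\zeta_n}$. It therefore suffices to prove $\zeta_n\le B\Omega_0e^{-\lambda n}$.

*Step 2: evolution of $Y$.* On layers $n-1,n$, equation (9) gives $\alpha^2\rho\le2Y+2$. Since also $|Z|\le\zeta(Y+1)$, we obtain

$$\alpha^2|D_{s_0}u|\le2\zeta(Y+1),\qquad 2\alpha\beta|D_au|\le3\zeta(Y+1).$$

Let $z$ be in layer $n+1$. Apply (4) twice, with $U$ the inputs at $z$, and with $V$ the inputs first at $z+s_0$ and then at $z+a$. The same $P$ serves both times. Adding the two inequalities with coefficients $\alpha^2$ and $2\alpha\beta$ gives

$$Y(z)\ge\sum_sP(s)Y(z-s)-5\eta\Big(1+\max_sY(z-s)\Big)\ge\frac{w_*}2\max_sY(z-s)-5\eta . \tag{10}$$

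In particular $\zeta_{n+1}\le(1+5\eta)\zeta_n$.

*Step 3: contraction.* We claim that there is an integer $N$, with $e^{-N^2}\le w_*/10$, that has the following property. If (4) holds with $\eta=e^{-N^2}$ for the inputs on all layers beyond $n$, then

$$\zeta_{n+N}\le(1-\eta)\zeta_n.$$

Together with Lemma 1 and Step 2, this gives the required exponential decay.

Suppose the claim fails for every large $N$, and take a counterexample for each. Step 2 shows that $\zeta_n>0$. Put $\zeta=(1+5\eta)^N\zeta_n$, which is at least as large as each of $\zeta_n,\dots,\zeta_{n+N}$.

For some $a,\alpha,\beta$ and some $z$ in layer $n+N-1$ or $n+N$ we have $Z(z)<-(1-\eta)\zeta_n$. Hence $Y(z)\le(5N+1)\eta$. Iterating (10) backwards gives

$$0\le Y\le(2/w_*)^N(10N+1)\,e^{-N^2}$$

at all points reached from $z$ by at most $N/3$ backward steps. The right-hand side tends to zero as $N\to\infty$. Since $S$ generates $\Lambda$, these points contain a ball of $\Lambda$ whose radius tends to infinity.

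Move the center of that ball to the origin, and put $\tilde u=\alpha^2(u-u(0))/\zeta$. Along a subsequence, $a$ is fixed and $(\alpha,\beta)$ converges. We keep the same letters for the limit. By (9), $\alpha\sqrt\rho\to\beta$ uniformly on the ball. Then (8) and (9) give, up to errors that tend to zero uniformly,

$$D_{s_0}\tilde u=\beta^2-\alpha^2,\qquad D_{a'}\tilde u\ge-\alpha\beta\quad(a'\in A),\qquad \beta\,(D_a\tilde u+\alpha\beta)=0. \tag{11}$$

The identity $(1,e)=(J,e)-\frac{J-1}2s_0$ now bounds $D_{(1,e)}\tilde u$ from below. The identity $(1,e)+(1,-e)=s_0$ then bounds it from above.

A further subsequence therefore converges pointwise to a function $\tilde u$ on all of $\Lambda$. The limit has bounded increments and satisfies (11) exactly. By the second part of (4), with $\eta\to0$, it also satisfies

$$\tilde u(z)\ge\sum_sP(s)\,\tilde u(z-s)\qquad\text{for all }P\in\mathcal P. \tag{12}$$

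*Step 4: no such function exists.* Average with a translation-invariant mean on $\Lambda$. The mean of $D_{(m,y)}\tilde u$ is additive in $(m,y)$, so it has the form $\omega m+p\cdot y$. Averaging (12) gives $\omega+p\cdot v\ge0$ for all $v\in W$, that is, $\omega\ge H(p)\ge0$.

By (11), $2\omega=\beta^2-\alpha^2$. Thus $\beta>0$, and so $D_a\tilde u\equiv-\alpha\beta$. Writing $a=(m,y)$, we find

$$0\ge-\alpha\beta=\omega m+p\cdot y\ge\omega\,(m-\|y\|)\ge0 .$$

As $\|y\|<m$, this forces $\omega=0$ and $\alpha=0$. But $\alpha=0$ implies $2\omega=1$, a contradiction. ∎

Let $\Theta=\lim_nM_n$. Applying (7) from the points of layers $k-1,k$ gives, at every site $x$,

$$\liminf_n u(n,x)\ge M_k-B\Omega_0e^{-\lambda k}.$$

Hence, even on the infinite lattice, every solution converges at each site to the same constant, and

$$u(n,x)\to\Theta,\qquad 0\le M_k-\Theta\le B\Omega_0e^{-\lambda k}. \tag{13}$$

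### 4.2 Maximal speed

Next we show that delays do not travel faster than $W$ allows.

**Lemma 2.** *If the initial lags are at most $c$ at all sites $y$ with $\|y-x\|\le R$, where $R\ge0$, then for $n\ge0$*

$$u(n,x)\le c+B\,\Omega_0\,e^{-\lambda[R-(1+\sigma)n]}.$$

*Proof.* For $\eta\le w_*$, the map $T_\eta(V)=T(V)+\eta\operatorname{osc}V$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants.

Write $\|y\|=\max_pp\cdot y$, where $p$ runs over a finite set with $H(p)=1$. Put

$$\chi_p(n,y)=\exp\big\{\lambda\,[p\cdot(y-x)+(1+\sigma)n]\big\}.$$

Applying $T_\eta$ to the inputs of $\chi_p$ at $z$ gives

$$\chi_p(z)\,\big[1-\lambda\sigma(1+w_0)+O(\lambda\eta)+O(\lambda^2)\big].$$

Fix $\eta$ and $\lambda$ so small that the bracket is at most 1. Then $c$ plus any positive multiple of $\sum_p\chi_p$ is a supersolution for $T_\eta$.

By Lemma 1 and (4), $u$ is a subsolution for $T_\eta$ beyond a fixed layer $n_0\ge1$. Influence travels at most one lattice spacing per layer. So, up to layer $n_0$, we have $u\le c$ wherever $\|y-x\|\le R'=R-n_0/v_1$. We also have $u\le c+\Omega_0$ everywhere. Thus

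$$u\le c+\Omega_0e^{-\lambda R'}\sum_p\chi_p$$

on layers $0,\dots,n_0$, and by comparison on all later layers. Setting $y=x$ gives the result. ∎

### 4.3 Periodic lattices

Every point lies within distance $n_L=\frac L2\|(1,\dots,1)\|$ of $L\mathbb Z^d$, with equality at the site $(L/2,\dots,L/2)$. By (1) and (6),

$$n_L=\frac{dL}{2}\;\frac{1+G_0}{|1-2G_d+G_0|}. \tag{14}$$

We now show that this is the healing time, measured in half cycles.

**Theorem 2.** *Assume (A) and (B). On a periodic lattice of even side $L$, every perturbation with $\Omega_0\le\delta_0$ satisfies*

$$\Omega_n\le B\,\Omega_0\,e^{-\lambda[n-(1+\sigma)n_L]}\qquad\text{for all }n\ge0. \tag{15}$$

*Conversely, for each $0<\delta\le\delta_0$ there is a perturbation with $\Omega_0=\delta$ such that*

$$\Omega_n\ge(1-Be^{-\lambda L})\,\delta\qquad\text{for all }n\le(1-\sigma)n_L. \tag{16}$$

*Proof.* Let $k=\lfloor n-1-(1+\sigma)n_L\rfloor$. If $k<0$, then (15) is trivial.

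Otherwise, take one point in layers $k-1,k$ and another in layers $n-1,n$. Their time separation is at least $(1+\sigma)n_L$. After a translation by $L\mathbb Z^d$, their spatial separation is at most $n_L$. By Theorem 1, all lags on layers $n-1,n$ are at least $M_k-B\Omega_0e^{-\lambda k}$. They are also at most $M_k$, which proves (15).

For (16), give the lag $\delta$ to the sites within distance $\sigma n_L/2$ of $L\mathbb Z^d$, and the lag zero to all other sites. The lag at the origin remains exactly $\delta$ up to layer $v_1\sigma n_L/2$. By Theorem 1 with $y=0$, it stays above $(1-Be^{-\lambda L})\delta$ forever.

At the site $(L/2,\dots,L/2)$, apply Lemma 2 with $c=0$, $R=(1-\sigma/2)n_L-1$ and tolerance $\sigma/2$. For $n\le(1-\sigma)n_L$, the bracket in the exponent is at least $\sigma^2n_L/2-1$. The lag at this site is therefore at most $B\delta e^{-\lambda L}$. ∎

## 5. Response to a single oscillator

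We now take the infinite chessboard and perturb one oscillator that has received its pulses and has not yet fired. Thus $u(0,0)=\delta$, and all other initial lags vanish. Let $\Theta(\delta)$ be the final common lag, which exists by (13).

### 5.1 General response curves

**Theorem 3.** *Assume (A) and the convex case of (B), and let $|\delta|\le\delta_0$.*

*(a) An advance disappears. If $\delta<0$, then $\sup_x|u(n,x)|\le B|\delta|e^{-\lambda n}$.*

*(b) A delay invades the lattice. If $\delta>0$, then $\Theta(\delta)>0$, and $\Theta(\delta)/\delta$ tends to a constant $\kappa>0$ as $\delta\downarrow0$. The invaded region has the shape $W$:*

$$|u(n,x)-\Theta(\delta)|\le B\delta e^{-\lambda n}\qquad\text{if }\|x\|\le(1-\sigma)n,$$

$$0\le u(n,x)\le B\delta e^{-\lambda n}\qquad\text{if }\|x\|\ge(1+\sigma)n.$$

*(c) On a periodic lattice of even side $L$, the final lag differs from $\Theta(\delta)$ by at most $B|\delta|e^{-\lambda L}$.*

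*In the concave case the same statements hold with advances and delays exchanged.*

*Proof.* We may suppose that $n$ is large. Put $k=\lfloor\tau n\rfloor$, where $\tau>0$ is a small constant. On layer $k$ the lag vanishes at the sites with $|x'|_1>k$.

(a) Clearly $u\le0$. Given $(n,x)$, there is a point $(k,x')\in\Lambda$ with $|x'|_1>k$ and $|x-x'|_1\le k+2$. For small $\tau$ we have $\|x-x'\|\le(n-k)/2$. Since $u(k,x')=0$, Theorem 1 gives $u(n,x)\ge-B|\delta|e^{-\lambda k}$.

(b) The bound for $\|x\|\ge(1+\sigma)n$ is Lemma 2 with $R=\|x\|-1$ and tolerance $\sigma/2$.

For the other bound, note that $M_k$ is attained at a site $x'$ with $\|x'\|\le k/v_1$. If $\tau(1+1/v_1)\le\sigma/2$ and $\|x\|\le(1-\sigma)n$, then $\|x-x'\|\le(1-\sigma/2)(n-k)$. Theorem 1 gives

$$M_k-B\delta e^{-\lambda k}\le u(n,x)\le M_k,$$

and (13) allows us to replace $M_k$ by $\Theta(\delta)$.

It remains to prove positivity. Consider first the map $T$, with $\delta=1$. All the results above apply to it, since it is homogeneous and satisfies (4) with $\eta=0$. Call its final lag $\kappa$, and let $\Sigma_n$ be the sum of the lags on layer $n$.

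The map $T$ is at least the average of $P\cdot U$ over $P\in\mathcal P$. Hence

$$\Sigma_n\ge w_0\Sigma_{n-2}+(1-w_0)\Sigma_{n-1},$$

and so $\Sigma_n+w_0\Sigma_{n-1}\ge1$ for all $n\ge0$. At most $(2n+1)^d$ sites contribute to these two sums, so $M_n\ge(2n+1)^{-d}$. By (13),

$$\kappa\ge(2n+1)^{-d}-Be^{-\lambda n},$$

which is positive for large $n$.

Now return to $F$. By (4), for fixed $k$ the ratio $M_k/\delta$ tends, as $\delta\downarrow0$, to the corresponding value for $T$. The estimate (13) is uniform in $\delta$, so $\Theta(\delta)/\delta\to\kappa$. Finally, $\Theta$ is nondecreasing in $\delta$ by comparison, so it is positive on all of $(0,\delta_0]$.

(c) For $k<L/2$, the lag at a site is influenced by at most one periodic copy of the perturbed oscillator. Hence $M_k$ has the same value as on the infinite lattice. Apply (13) to both solutions, with $k=L/2-1$. ∎

### 5.2 One-dimensional lattices and linear response curves

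The constant $\kappa$ can be found exactly when the weights form a geometric progression. This is always so in one dimension. By (2), it is also so for a linear PRC in any dimension.

**Theorem 4.** *Assume (A), and let $w_k=w_{2d}\,q^{2d-k}$ for $1\le k\le2d$, with $0<q<1$. Then*

$$\kappa=\frac1{1+w_0}\prod_{i=1}^d\,(1-q^{2i-1}). \tag{17}$$

*Proof.* Let $u$ be the solution for $T$ with $\delta=1$. We first determine the order in which the pulses arrive, and then find a conserved quantity.

*Order of the pulses.* For two distinct directions $e,e'$, put $\nu=e-e'$ if they are orthogonal, and $\nu=e$ if they are opposite. The vectors obtained in this way are $\pm e_i$ and $\pm e_i\pm e_j$, the roots of type $B_d$.

Fix a site $x$. The reflection $\mathcal R$ in the plane $\nu\cdot(y-x)=0$ preserves the lattice and the colors, and it exchanges $x+e$ and $x+e'$.

Suppose $e\cdot x\le e'\cdot x$. Then the half-space $\nu\cdot(y-x)\ge0$ contains both $x+e$ and the origin. Initially $u(n,y)\ge u(n,\mathcal Ry)$ in this half-space. The inequality persists by induction. It is an equality on the plane, and any other site of the half-space has all its neighbors in the half-space, so that the monotonicity of $T$ applies. Thus

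$$e\cdot x\le e'\cdot x\quad\Longrightarrow\quad u(n,x+e)\ge u(n,x+e').$$

To break ties, choose $\xi\in\mathbb R^d$ with $0<|\nu\cdot\xi|<1/2$ for every root $\nu$. Let $j(x,e)$ be the number of directions $e'$ with $e'\cdot(x-\xi)<e\cdot(x-\xi)$. At all times we may assign the weight $w_{2d}\,q^{j(x,e)}$ to the neighbor $x+e$. This particular solution therefore obeys a linear equation:

$$u(n,x)=w_0\,u(n-2,x)+w_{2d}\sum_eq^{j(x,e)}\,u(n-1,x+e). \tag{18}$$

*Conserved quantity.* Define

$$\ell(x)=\sum_\nu\big\lfloor|\nu\cdot(x-\xi)|\big\rfloor,$$

where the sum contains one root from each pair $\pm\nu$.

In the move $x\to x+e$, only the pairs with $\nu\cdot e=\pm1$ change their contribution. Choose the signs so that $\nu\cdot e=1$. These are exactly the roots associated with $e$ and the directions $e'\neq e$. With $t=\nu\cdot(x-\xi)$, the contribution increases by one if $t>0$, decreases by one if $t+1<0$, and is otherwise unchanged.

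The first case occurs for $j(x,e)$ roots and the second for $j(x+e,-e)$ roots. Hence

$$\ell(x)+j(x,e)=\ell(x+e)+j(x+e,-e),$$

which is detailed balance for (18) with respect to $q^{\ell(x)}$.

Multiply (18) by $q^{\ell(x)}$ and sum over layer $n$. It follows that

$$\sum_xq^{\ell(x)}u(n,x)+w_0\sum_xq^{\ell(x)}u(n-1,x) \tag{19}$$

does not depend on $n$. Its initial value is 1, since $\ell(0)=0$.

*Normalization.* We use two classical facts about the root system $B_d$ [12,13]. The planes $\nu\cdot y\in\mathbb Z$ cut $\mathbb R^d$ into cells called alcoves.

- The group generated by the signed permutations and the translations by even sites acts simply transitively on the alcoves.
- To each alcove in the chamber $y_1>\dots>y_d>0$, attach the number $N$ of planes that separate it from the alcove of that chamber adjacent to the origin. Bott's formula states that the sum of $q^N$ over these alcoves is $\prod_{i=1}^d(1-q^{2i-1})^{-1}$.

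Bring each point $x-\xi$ into the chamber by a signed permutation. The alcove that it reaches has $N=\ell(x)$. By the first fact, each alcove of the chamber is reached exactly once as $x$ runs over the even sites. The same holds for the odd sites. By the second fact, the sum of $q^{\ell(x)}$ over either color is $\prod_i(1-q^{2i-1})^{-1}$.

Finally, let $n\to\infty$ in (19). Since $0\le u\le1$ and $u(n,x)\to\kappa$, dominated convergence gives

$$(1+w_0)\,\kappa\prod_{i=1}^d(1-q^{2i-1})^{-1}=1. \qquad ∎$$

Transition weights of this geometric form are familiar from the theory of spherical functions on $p$-adic groups [14], which suggested the calculation.

In one dimension, with $w_1<w_2$, formula (17) reads $\kappa=(1-w_1/w_2)/(1+w_0)$.

For a linear PRC of slope $q-1$ we have $F=T$, so the response is exact for all $|\delta|\le\delta_0$:

$$\Theta(\delta)=\frac{(1-q)(1-q^3)\cdots(1-q^{2d-1})}{1+q^{2d}}\;\max(\delta,0).$$

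The healing time (14) becomes

$$n_L=\frac{dL}2\,\frac{1+q^{2d}}{(1-q^d)^2}.$$

For example, take the square lattice with $\Delta(\phi)=-\phi/2$. A small delay $\delta$ of one oscillator eventually delays every oscillator of the infinite plane by $7\delta/17$.

## 6. Conclusions

We have studied small perturbations of the chessboard for a decreasing PRC, assuming that the weights of the successive pulses are monotone and not all equal. This covers every driving rate that is convex or concave, but not affine, over the range crossed by the pulses.

Under these assumptions, lags of one sign propagate ballistically, with the explicit velocity polytope $W$. A periodic lattice heals, in the worst case, at the time (14), and afterwards at an exponential rate bounded below uniformly in its size. A single oscillator can reset the phase of an infinite lattice, but only in one direction. The diffusive behavior of Peskin's model is thus destroyed by an arbitrarily small convex or concave correction to its driving rate.

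Some questions remain. Our rate $\lambda$ comes from a compactness argument and is not explicit. We have not treated nonmonotone weights, which are possible for $d\ge2$, or large perturbations. The domino and the other two-phase structures of [3] contain synchronized neighbors and require a separate analysis.
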